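# Sharp Agreement Thresholds for Multiclass Co-training

Claude

*Autonomous unpublished manuscript*

## Abstract

The co-training bound of Dasgupta, Littman and McAllester shows that two conditionally independent rules recover $k$ hidden labels, up to permutation, if they agree more than half of the time on each of their $k$ output classes. Here we ask how far this condition can be weakened. When the agreement table has equal diagonal entries and equal off-diagonal entries, and $k\ge4$, the exact threshold is $2/(1+\sqrt{4k-3})$. For an arbitrary table, suppose that the cross-ratios in each row sum to at most $\kappa\le 1/4$. We show that the labels on which the rules agree then have error at most $(1-\sqrt{1-4\kappa})/2$, up to permutation, and we give a PAC version of this bound. No smaller bound holds for all $k$. For every $\kappa>1/4$ we construct examples in which the rules nearly always agree and every predictor is nearly always wrong. As $\eta\to0$, the fewest labels with which recovery can fail at $\kappa=1/4+\eta$ is $\exp\Theta(\eta^{-1/2}\ln(1/\eta))$.

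## 1 Introduction

This paper concerns what can be inferred about hidden labels from the agreement of two rules. In co-training (Blum and Mitchell, 1998) an instance has two views, which are assumed independent given its label. A rule is learned from each view, and their agreement on unlabeled data is taken as evidence that they are right (Collins and Singer, 1999). Here we determine, in two precise senses, how little of this evidence is enough.

Dasgupta, Littman and McAllester (2001) gave a guarantee for $k$ labels whose hypothesis can be checked on unlabeled data. Suppose that, whichever class the second rule names, the first names the same class on a majority of the instances where it has an opinion. Then the classes correspond one-to-one to the labels, and disagreement controls error. With many labels a majority is a lot to ask. Two rules that agree 20% of the time on a thousand classes are two hundred times better than chance, but the guarantee does not apply to them.

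Agreement rates alone cannot give a lower threshold. Let one label produce classes 1 and 2 at random in each view, and let two other labels always produce class 3. Every class has agreement at least $1/2$, yet the correspondence fails. Any improvement must therefore look at how the disagreements are distributed. Here we use the cross-ratios of the agreement table, which measure how often two classes are confused in both directions. We obtain a bound that can apply far below majority agreement, and examples showing that neither its range nor its value can be improved for general $k$. For evenly spread disagreement we find the exact threshold at every $k\ge4$.

Much of the later theory of co-training weakens the assumptions on the views in the two-label case (Abney, 2002; Balcan, Blum and Yang, 2004; Blanchard et al., 2016; Wang and Zhou, 2017). With many labels, three independent views determine the whole model under rank conditions, while two in general do not (Kruskal, 1977; Liu, Cheng and Zhang, 2023). Recovery from two views is a nonnegative matrix factorization problem, usually treated under assumptions on the hidden factors (Donoho and Stodden, 2003; Barbarino, Gillis and Saha, 2025). We assume only independence and the number of labels, so our guarantees cover every factorization of the observed table. We know of no earlier co-training bound of this kind below majority agreement.

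Several ingredients come from combinatorics. Lemma 4 is a form of the fooling-set, or cut-and-paste, argument of communication complexity (Bar-Yossef et al., 2004). The scale $k^{-1/2}$ is familiar from rank bounds for perturbed identity matrices (Alon, 2009). The constant $1/4$ is also the threshold for independent transversals under an average degree condition (Wanless and Wood, 2022). Our trees use the recursion with which Groenland et al. (2023) proved that threshold tight, in the spirit of Shearer (1985). Finally, projective planes and near-pencils are the extremal configurations of de Bruijn and Erdős (1948), and inverting a square factorization is a standard device in that subject (Ryser, 1968).

## 2 The Main Results

Throughout, instances are triples $\langle x_1,y,x_2\rangle$ with $y\in\{1,\ldots,k\}$ and with $x_1,x_2$ independent given $y$. The partial rules $h_1(x_1)$ and $h_2(x_2)$ take values in $\{1,\ldots,k,\bot\}$, where $\bot$ means no opinion. We call the values of $y$ *labels* and the other outputs of the rules *classes*. The *table* of the pair is the $k\times k$ matrix

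$$M_{ij}=P(h_1=i,\ h_2=j).$$

We assume $M_{ii}>0$ for all $i$. The *agreement rate* of class $i$ is $M_{ii}/\sum_j M_{ji}$.

Following Dasgupta et al., let $f(l)$ be the class $i$ that maximizes $P(h_1=i\mid y=l)$. Our statements about $f$ hold however ties are broken. With unlimited data, their theorem says that $f$ is a permutation if every agreement rate exceeds $1/2$.

For total rules, the table never certifies that $h_1$ is more accurate than its agreement rates, since the same table arises when $y=h_2$. Much more can be said about the combined rule that answers only when $h_1$ and $h_2$ agree. Define

$$w_i(l)=P(y=l\mid h_1=h_2=i),\qquad p_i=\max_l w_i(l),$$

and let $g(i)$ be a label attaining the maximum. We call $p_i$ the *precision* of class $i$. The pair *identifies the labels* if $g$ is a permutation and every $p_i$ exceeds $1/2$. Labeled data is then needed only to find the permutation.

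Our bounds use the cross-ratios of the table, their row sums, and the larger root of $z(1-z)=\kappa$:

$$K_{ij}=\frac{M_{ij}M_{ji}}{M_{ii}M_{jj}},\qquad \kappa_i=\sum_{j\ne i}K_{ij},\qquad z(\kappa)=\frac{1+\sqrt{1-4\kappa}}2 .$$

**Theorem 1** *Let $0<\kappa\le1/4$, and suppose $\kappa_i\le\kappa$ for all $i$. Then the pair identifies the labels, and for every $i$,*

$$1-p_i\ \le\ \frac{\kappa_i}{z(\kappa)}\ \le\ 1-z(\kappa).$$

*If also $M_{ji}\le M_{ii}/2$ for all $j\neq i$, then $f$ is a permutation, namely $g^{-1}$.*

If every agreement rate is at least $1-d$, then $\kappa_i\le d^2/(1-d)^2$. So the theorem applies whenever all agreement rates are at least $2/3$, with error $O(d^2)$. It does not cover every table with rates between $1/2$ and $2/3$, but it covers many with far lower rates. With a thousand classes, 20% agreement and evenly spread disagreement, we have $\kappa_i=16/999$. The rules then agree on only a fifth of the data, but more than 98% of that fifth is labeled correctly.

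The next theorem gives the limits of this approach.

**Theorem 2**

*(a) For each $0<\kappa\le1/4$, the supremum of $1-p_i$ over all $k$, all distributions and all pairs with $\max_j\kappa_j\le\kappa$ is exactly $1-z(\kappa)$.*

*(b) For any $0<\eta\le1/4$ and $\xi>0$ there are a number $k$, a distribution and total rules with $\max_i\kappa_i\le1/4+\eta$, with $M_{ji}\le M_{ii}/2$ for $j\ne i$, and with $P(h_1=h_2)\ge1-\xi$, such that $f$ is not a permutation and every predictor of $y$ from $(x_1,x_2)$ has error at least $1-\xi$.*

*(c) Let $k(\eta)$ be the least $k$ for which a pair with $\max_i\kappa_i\le1/4+\eta$ can fail to identify the labels. As $\eta\to0$,*

$$\ln k(\eta)=\Theta\big(\eta^{-1/2}\ln(1/\eta)\big).$$

In the examples for (b) the views are the classes themselves. The unlabeled data would look the same if $y$ were equal to $x_1$, in which case $h_1$ would be perfect. No amount of unlabeled data separates these two situations.

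A particular family of tables can have a better threshold. Call a table *uniform* if its diagonal entries are all equal and its off-diagonal entries are all equal. Up to scale, it is described by its common agreement rate $\alpha$. Put

$$\alpha^*(k)=\frac{2}{1+\sqrt{4k-3}},\qquad \theta=\frac{1-\alpha}{(k-1)\alpha^2},$$

and note that $\alpha>\alpha^*(k)$ exactly when $\theta<1$.

**Theorem 3** *Let $k\ge4$ and $1/k\le\alpha<1$.*

*(a) If $\alpha>\alpha^*(k)$, then every pair with a uniform table of rate $\alpha$ identifies the labels. Moreover $f$ is a permutation, and every $p_i$ is at least $(1+\sqrt{1-\theta})/2$.*

*(b) If $\alpha\le\alpha^*(k)$, there are a distribution and total rules with a uniform table of rate $\alpha$ for which $f$ is not a permutation and some class has precision $1/(k-1)$.*

*(c) If $\alpha\le\alpha^*(k)$ and there is a projective plane with $k$ points, then there are a distribution and total rules with a uniform table of rate $\alpha$ in which every class has precision $\alpha^*(k)$.*

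For uniform tables, then, the threshold $1/2$ can be lowered to $\alpha^*(k)$ and no further. For a thousand labels this is about 3.1%. The transition is abrupt: as $\alpha$ passes the threshold, the worst possible precision jumps from at most $1/(k-1)$ to more than $1/2$.

## 3 The Analysis

This section proves the guarantees; the examples are in section 5. Put

$$u_l(i)=\sqrt{P(y=l)}\,P(h_1=i\mid y=l),$$

and define $v_l$ in the same way from $h_2$. Both vectors are zero if $P(y=l)=0$. Conditional independence gives

$$M_{ij}=\sum_l u_l(i)v_l(j),\qquad w_i(l)=\frac{u_l(i)v_l(i)}{M_{ii}}. \tag{1}$$

**Lemma 4** *For $i\ne j$ we have $\sum_l w_i(l)w_j(l)\le K_{ij}$. Also, if $p_iM_{ii}>M_{ji}$ for all $j\neq i$, then $f(g(i))=i$.*

*Proof.* Expand $M_{ij}M_{ji}$ by (1) and keep only the terms in which the two labels coincide:

$$M_{ij}M_{ji}\ \ge\ \sum_l u_l(i)v_l(j)u_l(j)v_l(i)\ =\ M_{ii}M_{jj}\sum_l w_i(l)w_j(l).$$

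For the second claim let $l=g(i)$. For every $j\ne i$ we have $u_l(i)v_l(i)=p_iM_{ii}>M_{ji}\ge u_l(j)v_l(i)$, and so $u_l(i)>u_l(j)$. ∎

Classes with a small cross-ratio thus put their weight on different labels. Since there are no more labels than classes, this leaves little room for any class to be spread out. We now make that count precise.

Suppose all $\kappa_i\le\kappa$, where $\kappa>0$ may exceed $1/4$. For $\tau\ge\sqrt\kappa$ let

$$B_\tau=\{i:p_i\le\tau\}.$$

The map $g$ is one-to-one outside $B_\tau$. Indeed, two such classes with $g(i)=g(j)$ would have $K_{ij}\ge p_ip_j>\kappa$. Let $F_\tau$ consist of the labels not of the form $g(j)$ with $j\notin B_\tau$. Then $|F_\tau|=|B_\tau|$. Define three nonnegative quantities:

$$Q_\tau=\sum_{l\in F_\tau}\ \sum_{\substack{i,j\in B_\tau\\ i<j}}w_i(l)w_j(l),$$

$$L_\tau=\sum_{i\in B_\tau}\sum_{j\notin B_\tau}w_i(g(j)),\qquad E_\tau=\sum_{i\in B_\tau}\sum_{j\notin B_\tau}w_i(g(j))\,(p_j-\tau).$$

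Here $Q_\tau$ measures how much the imprecise classes overlap on the unclaimed labels, and $L_\tau$ is the weight they place on claimed labels.

**Lemma 5** *With this notation,*

$$\tau L_\tau\ \ge\ \tau(1-\tau)|B_\tau|-Q_\tau, \tag{2}$$

$$Q_\tau+E_\tau\ \le\ \big(\kappa-\tau(1-\tau)\big)|B_\tau|. \tag{3}$$

*Proof.* Any numbers $t_i\in[0,\tau]$ satisfy

$$\sum_{i<j}t_it_j\ \ge\ \tau\Big(\sum_i t_i-\tau\Big).$$

To see this, take independent events with probabilities $t_i/\tau$. By inclusion-exclusion their union has probability at least $\sum_i t_i/\tau-\sum_{i<j}t_it_j/\tau^2$, so this quantity is at most one.

Apply the inequality to the numbers $w_i(l)$ with $i\in B_\tau$, and sum over $l\in F_\tau$. The total weight involved is $|B_\tau|-L_\tau$. Hence $Q_\tau\ge\tau(|B_\tau|-L_\tau-\tau|B_\tau|)$, which is (2).

Next, by lemma 4,

$$\kappa|B_\tau|\ \ge\ \sum_{i\in B_\tau}\sum_{j\ne i}\sum_l w_i(l)w_j(l)\ \ge\ 2Q_\tau+\tau L_\tau+E_\tau.$$

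In the last step we kept the labels $l\in F_\tau$ when $j\in B_\tau$, and the label $g(j)$ when $j\notin B_\tau$. Substituting (2) gives (3). ∎

*Proof of theorem 1.* Take $\tau=z(\kappa)$. Then $\sqrt\kappa\le1/2\le\tau<1$ and $\tau(1-\tau)=\kappa$, so (3) gives $Q_\tau=E_\tau=0$. Since $p_j>\tau$ outside $B_\tau$, it follows that $L_\tau=0$. Now (2) shows that $B_\tau$ is empty. Thus $g$ is a permutation and every $p_j$ exceeds $z(\kappa)\ge1/2$. Using lemma 4 again,

$$\kappa_i\ \ge\ \sum_{j\ne i}w_i(g(j))\,p_j\ \ge\ z(\kappa)(1-p_i).$$

This is the error bound, since $\kappa/z(\kappa)=1-z(\kappa)$. The claim about $f$ follows from the second part of lemma 4. ∎

Just above $1/4$ the sets $B_\tau$ need not be empty, but they must grow quickly with $\tau$. This gives the lower bound in theorem 2(c).

**Lemma 6** *Let $0<\eta\le1/400$ and $T=\lfloor(\eta^{-1/2}-1)/10\rfloor$. If a pair with $\max_i\kappa_i\le1/4+\eta$ fails to identify the labels, then $k\ge(20\eta)^{-T}$.*

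*Proof.* Put $\kappa=1/4+\eta$ and $\tau_s=1/2+\eta+10\eta s$ for $0\le s\le T$. Each $\tau_s$ lies between $\sqrt\kappa$ and $1/2+\sqrt\eta\le0.55$. At each of these values $\kappa-\tau(1-\tau)=\eta+(\tau-1/2)^2\le2\eta$, so

$$Q_\tau+E_\tau\le2\eta|B_\tau|. \tag{4}$$

The set $B_{\tau_0}$ is nonempty, since otherwise the pair would identify the labels. It is therefore enough to prove $|B_{\tau'}|\ge|B_\tau|/(20\eta)$ for consecutive values $\tau<\tau'$.

By (2) and (4), $L_\tau\ge(0.45-4\eta)|B_\tau|\ge0.4|B_\tau|$. The terms of $L_\tau$ with $j\notin B_{\tau'}$ have $p_j-\tau>10\eta$, so their sum is at most $E_\tau/(10\eta)\le0.2|B_\tau|$. Hence

$$\sum_{i\in B_\tau}\ \sum_{j\in B_{\tau'}\setminus B_\tau}w_i(g(j))\ \ge\ 0.2|B_\tau|.$$

For each $j$ in this sum we have $g(j)\in F_{\tau'}$, because $g$ is one-to-one outside $B_\tau$. The products $w_i(g(j))\,w_j(g(j))$ are therefore distinct terms of $Q_{\tau'}$. Since $w_j(g(j))>1/2$, we get $Q_{\tau'}\ge0.1|B_\tau|$. But $Q_{\tau'}\le2\eta|B_{\tau'}|$ by (4), which proves the claim. ∎

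For uniform tables we can do better by using the inverse of $M$.

*Proof of theorem 3(a).* Rescale $M$ and all the $u_l$ by one constant so that the off-diagonal entries of $M$ equal one. The diagonal entries are then $\rho=\alpha(k-1)/(1-\alpha)$, every column sums to $D=\rho+k-1$, and $\theta=D/\rho^2$. From $\theta<1$ we get $\rho^2-\rho>k-1$, and in particular $\rho>2$.

Writing $J$ for the all-ones matrix, we have $M=(\rho-1)I+J$ and $M^{-1}=(I-J/D)/(\rho-1)$. Let $U$ and $V$ be the square matrices with columns $u_l$ and $v_l$. Since $UV^{\top}=M$ is invertible, $V^{\top}M^{-1}U=I$. The diagonal of this identity reads

$$\sum_j u_l(j)v_l(j)-\frac{\|u_l\|_1\|v_l\|_1}{D}=\rho-1. \tag{5}$$

Fix a class $i$ and put

$$t_l=u_l(i)v_l(i)=\rho\,w_i(l),\qquad \sigma_l=\frac1D\min\big\{\|u_l\|_1v_l(i),\ u_l(i)\|v_l\|_1\big\}.$$

Then $\sum_l\sigma_l\le\sum_jM_{ji}/D=1$. For $j\ne i$, both $u_l(j)v_l(i)$ and $u_l(i)v_l(j)$ lie in $[0,1]$, by (1). The sum of their products is therefore at most either of their separate sums:

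$$t_l\sum_{j\ne i}u_l(j)v_l(j)=\sum_{j\ne i}\big(u_l(j)v_l(i)\big)\big(u_l(i)v_l(j)\big)\ \le\ D\sigma_l-t_l.$$

Also $t_l\|u_l\|_1\|v_l\|_1\ge(D\sigma_l)^2$. Multiplying (5) by $t_l$ now gives

$$(\rho-1)t_l\ \le\ t_l^2+D\sigma_l-t_l-D\sigma_l^2,$$

which rearranges to

$$w_i(l)\big(1-w_i(l)\big)\ \le\ \theta\,\sigma_l(1-\sigma_l). \tag{6}$$

Suppose $w_i(l)\le1/2$ for every $l$. The function $x(1-x)$ is increasing on $[0,1/2]$ and $\theta<1$, so (6) forces $\sigma_l>w_i(l)$ whenever $w_i(l)>0$. Then $\sum_l\sigma_l>1$, a contradiction.

Hence $p_i>1/2$. Inequality (6) also gives $p_i(1-p_i)\le\theta/4$, which yields the stated bound. Finally $p_iM_{ii}>\rho/2>1$, so $f(g(i))=i$ for every $i$ by lemma 4. Both $f$ and $g$ are therefore permutations. ∎

## 4 Bounding Error from a Sample

Theorem 1 can be applied to rules chosen after seeing the data. As in Dasgupta et al., let $|h|$ be the length of $h$ in a prefix-free code for the rules on its view, so that $\sum_h2^{-|h|}\le1$.

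Given $m$ i.i.d. unlabeled instances, let $N_{ij}$ count those with $h_1=i$ and $h_2=j$, and let $N_{\min}=\min_iN_{ii}$. When $N_{\min}>0$, compute $\widehat K_{ij}$ and $\widehat\kappa_i$ from $N$ in place of $M$, and define

$$\Lambda=(\ln2)(|h_1|+|h_2|)+(k+1)\ln(m+1)+\ln\frac{2k}\delta,\qquad \epsilon=\sqrt{\Lambda/N_{\min}},$$

$$\beta=\max_{i\ne j}\sqrt{\frac{N_{ij}}{\max(N_{ii},N_{jj})}},\qquad \overline\kappa=\max_i\left(\frac{\sqrt{\widehat\kappa_i}+2\beta\epsilon+\epsilon^2}{(1-\epsilon)^2}\right)^2 .$$

**Corollary 7** *With probability at least $1-\delta$, every pair of partial rules with $N_{\min}>\Lambda$ and $\overline\kappa\le1/4$ identifies the labels and satisfies*

$$P\big(y\ne g(h_1)\mid h_1=h_2\ne\bot\big)\ \le\ \max_i(1-p_i)\ \le\ 1-z(\overline\kappa).$$

*Proof.* Fix a pair of rules and one row or column of its table. Its $k$ cells, together with the complementary event, form a distribution $R$ on $k+1$ outcomes. Let $\widehat R$ be the empirical version. By the method of types (Cover and Thomas, 1991, chapter 12),

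$$P\big(m\,\mathrm{KL}(\widehat R\,\|\,R)>\Lambda\big)\le(m+1)^{k+1}e^{-\Lambda}.$$

The inequality $\ln x\le x-1$ gives $\mathrm{KL}(\widehat R\,\|\,R)\ge\sum_a\big(\sqrt{\widehat R_a}-\sqrt{R_a}\big)^2$. Put $\Delta_{ij}=\big|\sqrt{N_{ij}}-\sqrt{mM_{ij}}\big|$ and take a union bound over rules, rows and columns. With probability at least $1-\delta$, for every pair, each row and column of $\Delta$ has Euclidean norm at most $\sqrt\Lambda$.

On this event $\sqrt{mM_{jj}}\ge(1-\epsilon)\sqrt{N_{jj}}>0$ for all $j$. Therefore

$$(1-\epsilon)^2\sqrt{K_{ij}}\ \le\ \frac{(\sqrt{N_{ij}}+\Delta_{ij})(\sqrt{N_{ji}}+\Delta_{ji})}{\sqrt{N_{ii}N_{jj}}}\ \le\ \sqrt{\widehat K_{ij}}+\frac{\beta(\Delta_{ij}+\Delta_{ji})+\epsilon\Delta_{ij}}{\sqrt{N_{\min}}}.$$

Taking Euclidean norms over $j\ne i$ gives $\kappa_i\le\overline\kappa$, and theorem 1 applies. ∎

If each diagonal count is the largest in its column, then $\beta\le1$. When the $\widehat\kappa_i$ are also below $1/4$ by a fixed margin, the corollary applies once each class has a constant multiple of $\Lambda$ agreeing instances, however small the agreement rates are.

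## 5 Trees, Pencils and Planes

All of our examples start from nonzero, nonnegative vectors $s_1,\ldots,s_k\in\mathbb R^k$, one for each label. Let the views take values in $\{1,\ldots,k\}$, let both rules be the identity, and set

$$P(x_1=i,\ y=l,\ x_2=j)\ \propto\ s_l(i)s_l(j).$$

The views are independent given $y$, and the table is proportional to $\sum_ls_ls_l^{\top}$. For each $i$ the weight $w_i(l)$ is proportional to $s_l(i)^2$, and $f(l)$ is the position of a largest entry of $s_l$. We write $e_i$ for the $i$th unit vector.

For theorem 2, fix $c>0$ and positive integers $b$ and $n$, and define

$$r_0=1,\qquad r_d=1-\frac c{r_{d-1}}. \tag{7}$$

Suppose that $r_0,\ldots,r_{n-1}>0$ and $r_n\ge0$. Index both classes and labels by the vertices of a complete $b$-ary tree of height $n$, with the leaves at height zero. For a vertex $a$ of height $d<n$, and for the root, put

$$s_a=\sqrt{r_d}\,e_a+\sqrt{\frac c{b\,r_d}}\;e_{\mathrm{parent}(a)},\qquad s_{\mathrm{root}}=\sqrt{r_n}\,e_{\mathrm{root}}.$$

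By (7), every diagonal entry of $\sum_as_as_a^{\top}$ is one. Its other entries are $\sqrt{c/b}$ on the edges of the tree and zero elsewhere. Each vertex has at most $b+1$ neighbors, so

$$\kappa_i\le c\,(1+1/b)\quad\text{for all } i. \tag{8}$$

*Proof of theorem 2(a).* Take $c=\kappa b/(b+1)$, so that all $\kappa_i\le\kappa$ by (8). The map $r\mapsto1-c/r$ is increasing for $r>0$, and its larger fixed point is $z(c)\in(1/2,1)$. Hence $r_n$ decreases to $z(c)$. The root class gives weight $r_n>1/2$ to its own label, so its precision is $r_n$. Letting first $n$ and then $b$ tend to infinity brings this precision arbitrarily close to $z(\kappa)$. Theorem 1 supplies the matching bound. ∎

When $c>1/4$ the recursion has no fixed point, and we can arrange for it to reach zero. The root class is then produced entirely by the labels of its children. Its own label is free to be used elsewhere.

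*Proof of theorem 2(b) and (c).* Let $b=\lceil1/\eta\rceil\ge4$. Let $n$ be the least positive integer for which $\phi=\pi/(n+2)$ satisfies $\tan^2\phi\le2\eta$, so that $n=O(\eta^{-1/2})$. Put

$$c=\frac1{4\cos^2\phi}\ \le\ \frac14+\frac\eta2\ \le\ \frac38 .$$

The identity $\sin((d+2)\phi)+\sin(d\phi)=2\cos\phi\,\sin((d+1)\phi)$ shows that (7) is solved by

$$r_d=\frac{\sin((d+2)\phi)}{2\cos\phi\,\sin((d+1)\phi)} .$$

This is positive for $d<n$ and zero for $d=n$, so $s_{\mathrm{root}}=0$.

Take $t\ge1$ disjoint copies of the tree, and add one new class $*$ and one new label. Give the vector $\lambda e_*$, with $\lambda>0$, to the new label and to each of the $t$ root labels. Classes and labels are still equal in number, and all the vectors are now nonzero.

The class $*$ is never confused with another class, so (8) gives $\kappa_i\le c+c\eta\le1/4+\eta$ for all $i$. Within each tree the off-diagonal entries are at most $\sqrt{3/32}<1/2$ times the diagonal entries. The function $f$ sends $t+1$ labels to $*$, so it is not a permutation.

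Given $x_1=x_2=*$, the label is uniform on $t+1$ values. Choose $t\ge2/\xi$, and then choose $\lambda$ so large that this event has probability at least $1-\xi/2$. The rules agree on this event, and any predictor has error at least $(1-\xi/2)^2\ge1-\xi$. This proves (b).

Already with $t=1$ we have $p_*=1/2$, so the pair fails to identify the labels. That example has $k\le2b^n+1$, and hence $\ln k(\eta)=O(\eta^{-1/2}\ln(1/\eta))$. Together with lemma 6 this proves (c). ∎

For uniform tables the extremal example is a near-pencil, that is, one line through $k-1$ points and $k-1$ short lines joining those points to a further point. Real weights let it meet the threshold exactly for every $k\ge4$.

*Proof of theorem 3(b) and (c).* Let $q>0$ solve $q(q+1)=k-1$. Then $q>1$, and a table proportional to $qI+J$ has agreement rate

$$\frac{q+1}{q+k}=\frac1{q+1}=\alpha^*(k).$$

For (b), put

$$s_l=\sqrt q\,e_l+\frac{e_k}{\sqrt q}\quad(l<k),\qquad s_k=e_1+\cdots+e_{k-1}.$$

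Every off-diagonal entry of $\sum_ls_ls_l^{\top}$ is one. The first $k-1$ diagonal entries are $q+1$, and the last is $(k-1)/q=q+1$. So the table is proportional to $qI+J$. No $s_l$ has a largest entry in position $k$, so $f$ never takes the value $k$. Moreover $w_k$ is uniform on the first $k-1$ labels, so $p_k=1/(k-1)$.

For (c), the plane has order $q$. Let the $s_l$ be the incidence vectors of its $k$ lines. Each point lies on $q+1$ lines and any two points lie on exactly one, so the table is again proportional to $qI+J$. Each $w_i$ is uniform on the lines through $i$, and thus $p_i=1/(q+1)$.

To reach lower rates in either example, replace $x_2$ with some fixed probability by an independent uniformly random class. The views stay conditionally independent, and the table stays uniform. As the probability rises from zero to one, the rate falls continuously from $\alpha^*(k)$ to $1/k$. The function $f$ is unchanged. The distributions $w_i$ used above are also unchanged, since the labels in their supports remain equally likely and no other label can produce $x_1=i$. ∎

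## 6 Future Directions

We have located two exact thresholds for recovering labels from agreement. Both rely on exact conditional independence and on there being no more labels than classes. The second assumption cannot simply be dropped, because a spare label can split any class without changing the table.

Some quantitative questions remain. Theorem 3 concerns exactly uniform tables, and we have not given a sampling version of it. Nor do we know whether its precision bound above the threshold is the best possible. The constant in theorem 2(c) is also open. Finally, corollary 7 suggests using cross-ratios as the objective in the early rounds of bootstrapping with many labels, when agreement is still low. Whether this helps in practice is a question for experiment.

**Literature cited**

Abney, S. (2002) Bootstrapping. *ACL*.

Alon, N. (2009) Perturbed identity matrices have high rank: proof and applications. *Combinatorics, Probability and Computing*, 18.

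Balcan, M.-F., Blum, A. & Yang, K. (2004) Co-training and expansion: towards bridging theory and practice. *NIPS*.

Barbarino, G., Gillis, N. & Saha, S. (2025) Robustness of minimum-volume nonnegative matrix factorization under an expanded sufficiently scattered condition. arXiv:2511.04291.

Bar-Yossef, Z., Jayram, T. S., Kumar, R. & Sivakumar, D. (2004) An information statistics approach to data stream and communication complexity. *J. Computer and System Sciences*, 68.

Blanchard, G., Flaska, M., Handy, G., Pozzi, S. & Scott, C. (2016) Classification with asymmetric label noise: consistency and maximal denoising. *Electronic J. Statistics*, 10.

Blum, A. & Mitchell, T. (1998) Combining labeled and unlabeled data with co-training. *COLT*.

de Bruijn, N. G. & Erdős, P. (1948) On a combinatorial problem. *Indagationes Mathematicae*, 10.

Collins, M. & Singer, Y. (1999) Unsupervised models for named entity classification. *EMNLP*.

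Cover, T. & Thomas, J. (1991) *Elements of information theory*. Wiley.

Dasgupta, S., Littman, M. L. & McAllester, D. (2001) PAC generalization bounds for co-training. *NIPS*.

Donoho, D. & Stodden, V. (2003) When does non-negative matrix factorization give a correct decomposition into parts? *NIPS*.

Groenland, C., Kaiser, T., Treffers, O. & Wales, M. (2023) Graphs of low average degree without independent transversals. *J. Graph Theory*. arXiv:2106.15175.

Kruskal, J. B. (1977) Three-way arrays: rank and uniqueness of trilinear decompositions. *Linear Algebra and its Applications*, 18.

Liu, Y., Cheng, H. & Zhang, K. (2023) Identifiability of label noise transition matrix. *ICML*.

Ryser, H. J. (1968) An extension of a theorem of de Bruijn and Erdős on combinatorial designs. *J. Algebra*, 10.

Shearer, J. B. (1985) On a problem of Spencer. *Combinatorica*, 5.

Wang, W. & Zhou, Z.-H. (2017) Theoretical foundation of co-training and disagreement-based algorithms. arXiv:1708.04403.

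Wanless, I. M. & Wood, D. R. (2022) A general framework for hypergraph coloring. *SIAM J. Discrete Mathematics*. arXiv:2008.00775.
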